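# The Minimax Performance Error of Policy Regularization: Sparse and Soft Markov Decision Processes with Approximate Action Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far policy regularization can reduce the performance error of approximate dynamic programming, and which regularizers achieve the reduction. The setting is modified policy iteration with $m$ backups per iteration, $A$ actions, horizon $H=1/(1-\gamma)$, and action value errors of size $\epsilon$. The greedy policy has a worst-case error of order $\epsilon H^2$ for every $m$. We consider all rules that compute a policy and a bonus from the differences between the current action values, and prove that the smallest worst-case error is of order
$$\epsilon H^2\min\Big\{1,\sqrt{\log A/\min(m,H)}\Big\}.$$
Thus regularization lowers the horizon exponent of policy iteration from $2$ to $3/2$, and no such rule lowers it further. We also find the order of the error for every Tsallis entropy between the soft and the sparse case, at every regularization coefficient. The sparse Markov decision process of Lee, Choi, and Oh improves on the greedy policy by at most a constant factor once $A\ge H$. A Tsallis entropy with an index close to one keeps the policy sparse and attains the optimal order.

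## I. Introduction

Markov decision processes (MDPs) are the standard model for sequential decisions under uncertainty, and large MDPs have to be solved with approximate action values. A greedy policy is fragile under such approximation. If every iteration makes an error of size $\epsilon$, the resulting policy can lose an amount of order $\epsilon/(1-\gamma)^2$ [1], [2]. This loss is attained by value iteration, by policy iteration, and by every modified policy iteration between them [3].

A common response is to add an entropy bonus, which makes the policy stochastic. The Shannon entropy gives a soft MDP and a softmax policy [4]. Lee, Choi, and Oh [5] introduced the sparse MDP, in which a Tsallis entropy gives the sparsemax policy of [6]. They bounded the loss caused by their regularizer independently of the number of actions, whereas the bound for a soft MDP grows logarithmically. On this basis they recommended sparse MDPs for large action sets.

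These bounds measure only the cost of regularization. Both vanish with the regularization coefficient, so by themselves they favor no regularization at all. To compare regularizers, one must also know their benefit. Geist, Scherrer, and Pietquin [7] proved the same error propagation bound for regularized algorithms as for greedy ones, and noted that it does not explain their success. Vieillard et al. [8] obtained a linear dependence on the horizon by penalizing the divergence from the previous policy. They pointed out that their analysis shows no advantage for an entropy bonus alone. Conservative [9] and non-stationary [10] methods also improve the bound by using earlier policies.

In this paper, we determine the balance between cost and benefit up to absolute constants, with performance measured in the original MDP. We first show that entropy regularization with $m$-step evaluation reduces the worst-case error by a factor of order $\sqrt{\min(m,H)/\log A}$ whenever this factor is large. Neither regularization nor multi-step evaluation gives a reduction alone. We then prove a matching lower bound for arbitrary policy rules, without convexity or continuity assumptions. Finally, we determine the error of each Tsallis entropy. Table I shows that, when each method uses its best coefficient, the comparison between sparse and soft MDPs is reversed. It also shows that sparsity itself is compatible with the optimal order.

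**Table I.** Order of the worst-case error at the best coefficient, in units of $\epsilon H^2$, for $A\ge3$. Here $M=(1-\gamma^m)/(1-\gamma)$ and $N=H/M$.

| Policy rule | Zero probabilities | Error |
|---|---|---|
| Greedy [2], [3] | yes | $1$ |
| Sparse MDP, index $2$ | yes | $\min\{1,\sqrt{AH}/M\}$ |
| Soft MDP, index $1$ | no | $\min\{1,\sqrt{\ln A/M}\}$ |
| Tsallis index $1+1/\log_2(AN)$ | yes | $\min\{1,\sqrt{\ln A/M}\}$ |
| Best of all policy rules | | $\min\{1,\sqrt{\ln A/M}\}$ |

Several ingredients come from earlier work. The passage from Bellman residuals to policy loss follows [2], [7]. It is well known that a smoothed maximum turns a value error into a quadratic loss [11], [12], and the product of a policy change and an evaluation error appears in the analysis of [13]. Our variance argument is related to the use of the law of total variance in [14]. The factor $\log A$ comes from the random walk bound for prediction with experts [15], and a related one-step tradeoff is studied in [16]. The main new ingredients are a potential that bounds the accumulated variance while the policy changes, and a construction that converts the sensitivity of any rule into a persistent loss.

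## II. Background

### A. Markov Decision Processes

An MDP has a finite state set, $A\ge2$ actions, real rewards $r(s,a)$, and a discount factor $\gamma$. We assume $1/2\le\gamma<1$. For a function $v$ of the state, $(Pv)(s,a)$ is its expectation at the next state. The value of a policy $\pi$ is $V^\pi$, and the optimal values are $V^*$ and $Q^*$. These three symbols always refer to the unregularized problem.

A *table* is a real function of a state and an action. For a table $Q$, the symbol $\langle\pi,Q\rangle$ denotes the function $s\mapsto\sum_a\pi(a|s)Q(s,a)$. Functions on $\mathbb R^A$ are applied to tables state by state. Squares and inequalities are entrywise, and $\|\cdot\|$ is the maximum norm.

### B. Tsallis Entropy Regularized Markov Decision Processes

For an index $q\in(1,2]$, a coefficient $\alpha>0$, and a distribution $p$ over actions, let
$$\Omega(p)=\frac{\alpha}{q(q-1)}\Big(1-\sum_a p_a^q\Big).$$
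For $q=1$, let $\Omega(p)=-\alpha\sum_a p_a\ln p_a$. The cases $q=1$ and $q=2$ are the soft and the sparse MDP. Intermediate indices are studied in [17], [18]. We have $0\le\Omega\le\alpha b_q$, where
$$b_q=\frac{1-A^{1-q}}{q(q-1)}\le\ln A,\qquad b_1=\ln A.$$
The performance error bounds of [5] are $\alpha b_2/(1-\gamma)$ and $\alpha b_1/(1-\gamma)$.

For action values $y\in\mathbb R^A$, the regularized policy maximizes $\langle p,y\rangle+\Omega(p)$. If $q>1$, it is
$$p_a=\Big(\frac{(q-1)(y_a-\tau)}{\alpha}\Big)_+^{1/(q-1)},\tag{1}$$
where $\tau$ normalizes $p$. In particular, an action has probability zero whenever its value is at least $\alpha/(q-1)$ below the maximum.

## III. Policy Rules with Approximate Action Values

A *policy rule* is a pair $(G,\omega)$. For each $y\in\mathbb R^A$, it gives a distribution $G(y)$ over actions and a real bonus $\omega(y)$. We require only that both are unchanged when a constant is added to all coordinates of $y$. The *backup* of the rule is
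$$F(y)=\langle G(y),y\rangle+\omega(y).$$

In the *Tsallis rule*, $G(y)$ is the regularized policy and $\omega(y)=\Omega(G(y))$. Hence $F(y)=\max_p\{\langle p,y\rangle+\Omega(p)\}$. The definition also includes the greedy policy, every other regularizer on the simplex, and mixed choices such as a sparsemax policy with the ordinary maximum as its backup.

### A. Approximate Modified Policy Iteration

Fix a depth $m\in\{1,2,\dots,\infty\}$ and an error level $\epsilon>0$. A *run* starts from any table $Q_0$ and satisfies
$$
\begin{aligned}
&\pi_k=G(Q_k),\qquad \omega_k=\omega(Q_k),\\
&T_kQ=r+\gamma P\big(\langle\pi_k,Q\rangle+\omega_k\big),\\
&Q_{k+1}=T_k^mQ_k+e_{k+1},\qquad \|e_{k+1}\|\le\epsilon .
\end{aligned}\tag{2}
$$
Here $T_k^\infty Q$ is the fixed point of $T_k$. The case $m=1$ is value iteration with backup $F$, and $m=\infty$ is policy iteration. For regularized rules, (2) is the action value form of the scheme in [7].

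The *performance error* of a rule is
$$\mathcal L(G,\omega)=\sup\ \limsup_{k\to\infty}\|V^*-V^{\pi_k}\|,$$
where the supremum is over all finite MDPs with the given $A$ and $\gamma$, and over all runs. As in [1], [3], the errors are arbitrary and the rewards are not normalized. The rule may be tuned to $A,\gamma,m$, and $\epsilon$. We write $\mathcal L_{q,\alpha}$ for the performance error of the Tsallis rule.

The methods of [8]–[10] use earlier policies and are not of the form (2). Neither are their reformulations that add an action-dependent term to the table.

### B. Notations and Properties

Throughout the paper, with $\gamma^\infty=0$,
$$H=\frac1{1-\gamma},\qquad M=\frac{1-\gamma^m}{1-\gamma},\qquad N=\frac1{1-\gamma^m},\qquad R=N\epsilon .$$
The effective depth $M$ lies between $(1-1/e)\min(m,H)$ and $\min(m,H)$. An error persists for about $N$ iterations, so errors can accumulate to the size $R$. We often use $MN=H$ and $MR=H\epsilon$.

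We write $P_kQ=P\langle\pi_k,Q\rangle$, so that $T_kQ-T_kQ'=\gamma P_k(Q-Q')$. The symbol $\asymp$ denotes equality up to absolute constant factors.

Adding a constant $c$ to $\omega$ and $\gamma Hc$ to every $Q_k$ maps runs to runs with the same policies. Therefore, a constant added to the bonus does not change $\mathcal L$.

## IV. Performance Error Bounds for Tsallis Regularization

In this section, we fix a run of the Tsallis rule and put
$$\lambda=\frac{(AN)^{q-1}}{\alpha}.$$
Three lemmas lead to the upper bound. The first reduces the problem to bounding the Bellman residual of an auxiliary sequence.

**Lemma 1.** Let $\eta,\kappa,\beta\ge0$, and suppose that tables $W_k$ satisfy
$$W_{k+1}\ge T_k^mW_k-\eta,\qquad F(W_k)\le\langle\pi_k,W_k\rangle+\Omega(\pi_k)+\kappa,$$
and $\limsup_k\max_{s,a}(W_k-T_kW_k)\le\beta$. Then
$$\limsup_k\|V^*-V^{\pi_k}\|\le H(\alpha b_q+\eta+2\kappa+M\beta).$$

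The second lemma bounds the effect of perturbed action values by their variance under the policy.

**Lemma 2.** Suppose that $\lambda R\le1/8$. For all $y,u\in\mathbb R^A$ with $\|u\|\le2R$, and $\pi=G(y)$,
$$F(y-u)\le F(y)-\langle\pi,u\rangle+\lambda\operatorname{Var}_\pi(u)+16\lambda N\epsilon^2.$$

To apply it, we separate the accumulated error from the table:
$$E_0=0,\qquad E_{k+1}=(\gamma P_k)^mE_k+e_{k+1},\qquad W_k=Q_k-E_k.\tag{3}$$
Then $\|E_k\|\le R$ and $W_{k+1}=T_k^mW_k$. A single iteration can add an amount of order $\lambda R^2$ to the residual, and the residual retains about $N$ iterations. The next lemma shows that the total is nevertheless of order $\lambda R^2$.

**Lemma 3.** If $\lambda R\le1/8$, the tables in (3) satisfy
$$\limsup_k\max_{s,a}(W_k-T_kW_k)\le20\lambda R^2.$$

**Theorem 1.** For all $q\in[1,2]$ and $\alpha>0$,
$$\mathcal L_{q,\alpha}\le\alpha b_qH+\epsilon H^2\min\{3,\ 54\lambda R\}.$$

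The proofs are in Appendices A–C. The first term is the cost of regularization, as in [5]. The second term contains its benefit, since it is quadratic in $\epsilon$ once $\alpha$ is large enough.

## V. Lower Bounds for Arbitrary Policy Rules

We now fix an arbitrary rule and normalize it by $\omega(0)=0$. Its *bias* is
$$B=\sup_y\ \max\Big\{\max_a y_a-\langle G(y),y\rangle,\ |\omega(y)|\Big\}.$$
It follows that
$$F(c\mathbf 1)=c,\qquad F(y)\ge\max_a y_a-2B.\tag{4}$$

**Lemma 4.** Every rule satisfies $\mathcal L\ge HB/6$ and $\mathcal L\ge HR=\epsilon H^2/M$.

The second inequality already shows that no rule improves the order $\epsilon H^2$ at bounded depth. For larger depths, we introduce a quantity that does not involve iterations.

Consider a finite MDP with $A$ actions and discount factor $\Gamma=\gamma^m$, which may be zero. Call a table $Q$ an *$\epsilon$-fixed point* if $\|Q-r-\Gamma PF(Q)\|\le\epsilon$. Its *exact value* is the solution $J$ of
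$$J=\langle G(Q),\,r+\Gamma PJ\rangle+\omega(Q).\tag{5}$$
The *sensitivity* $\delta$ of the rule is the supremum of $J^0(x)-J^1(x)$ over all such MDPs, all states $x$, and all pairs of $\epsilon$-fixed points with exact values $J^0,J^1$.

**Lemma 5.** If $M\ge1000$, every rule satisfies $\mathcal L\ge HM\delta/14000$.

The construction has two parts. First, $m$ copies of the sensitive MDP are played in turn, so that their estimated total value rises and falls by about $M\delta$ in alternate iterations. Second, the agent may wait at no cost or leave into this system. Since the policy uses the previous estimate, it leaves just before the value falls. Waiting then appears as bad as leaving, although waiting forever is better by an amount of order $HM\delta$. For policy iteration, the MDP has four states.

The sensitivity also controls how well the policy linearizes the backup.

**Lemma 6.** For all $y,u\in\mathbb R^A$ with $\|u\|\le R$,
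$$|F(y+u)-F(y)-\langle G(y),u\rangle|\le\delta .$$

A function close to the maximum cannot be nearly linear everywhere. Hence $B$ and $\delta$ cannot both be small, which gives the general lower bound.

**Theorem 2.** There is an absolute constant $c>0$ such that every policy rule satisfies
$$\mathcal L(G,\omega)\ge c\,\epsilon H^2\min\Big\{1,\sqrt{\frac{\ln A}{M}}\Big\}.$$

The proofs are in Appendices D–F.

## VI. Choice of the Regularizer and the Update Rule

### A. Comparison of Sparse and Soft MDPs

A Tsallis rule with $q>1$ is particularly sensitive to errors at actions of small probability. The next lemma uses this fact.

**Lemma 7.** If $A\ge3$, the Tsallis rule has $\delta\ge\frac{R}{24}\min\{1,\lambda R\}$.

As a result, Theorem 1 is tight in all of its parameters.

**Theorem 3.** For $A\ge3$, $q\in[1,2]$, and $\alpha>0$,
$$\mathcal L_{q,\alpha}\asymp\alpha b_qH+\epsilon H^2\min\Big\{1,\ \frac{N\epsilon\,(AN)^{q-1}}{\alpha}\Big\}.$$
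Consequently,
$$\inf_{\alpha>0}\mathcal L_{q,\alpha}\asymp\epsilon H^2\min\Big\{1,\sqrt{\frac{b_q(AN)^{q-1}}{M}}\Big\}.$$

A soft MDP improves on the greedy order as soon as $M\gg\ln A$. A sparse MDP needs $M\gg\sqrt{AH}$, which is impossible when $A\ge H$. For policy iteration with $A\le H$, the two errors have orders $\epsilon H^{3/2}\sqrt{\ln A}$ and $\epsilon H^{3/2}\sqrt A$.

### B. An Optimal Sparse Regularizer

Theorem 3 suggests choosing the index so that $(AN)^{q-1}$ stays bounded. A similar choice of exponent is familiar from $p$-norm algorithms in online learning [19]. Together with Theorem 2, it gives our main result.

**Theorem 4.** For all $A\ge2$, $\gamma\in[1/2,1)$, $m\in\{1,2,\dots,\infty\}$, and $\epsilon>0$,
$$\inf_{(G,\omega)}\mathcal L(G,\omega)\asymp\frac{\epsilon}{(1-\gamma)^2}\min\Big\{1,\sqrt{\frac{(1-\gamma)\ln A}{1-\gamma^m}}\Big\}.$$
This order is attained by every Tsallis rule with
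$$1\le q\le1+\frac1{\log_2(AN)},\qquad \alpha=\frac{\epsilon H}{\sqrt{\ln A\cdot\max\{M,\ln A\}}}.$$
At the largest such $q$, every action whose value is at least $\alpha\log_2(AN)$ below the maximum has probability zero.

### C. Matching the Update Rule to the Policy

The experiments of [5] combine policies with different backups, and [8] asks whether the bonus is needed in the evaluation step. Omitting it is known to permit multiple fixed points [20]. The following theorem shows that a mismatch also removes the improvement in the worst-case order.

**Theorem 5.** Fix $A$ and a rule $(G,\omega)$. Suppose that its backup is differentiable at some $y$ with $\nabla F(y)\ne G(y)$. Then there is $c>0$, depending only on the rule, such that for all $\alpha,\gamma,m,\epsilon$,
$$\mathcal L\big(G(\cdot/\alpha),\ \alpha\,\omega(\cdot/\alpha)\big)\ge c\,\epsilon H^2 .$$

The theorem applies to a softmax policy evaluated without a bonus. It also applies to a sparsemax policy combined with the ordinary or the soft backup. The proofs for this section are in Appendix G.

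## VII. Conclusion

In this paper, we have determined the smallest worst-case error that a policy rule can achieve in approximate modified policy iteration. Entropy regularization attains it when the policy and the backup are matched. The improvement grows as the square root of the evaluation depth and stops at the horizon exponent $3/2$, so a linear dependence on the horizon requires a scheme outside (2). The sparse MDP has a suboptimal dependence on both the number of actions and the depth, while a smaller Tsallis index gives a sparse policy with the optimal order. These results concern a fixed rule under arbitrary bounded errors. They do not address exploration or the cancellation of independent sampling errors.

## Appendix

### A. From Bellman Residuals to Performance

*Proof of Lemma 1.* Let $T_*Q=r+\gamma PF(Q)$. This operator is monotone and satisfies $T_*(Q+c)=T_*Q+\gamma c$. Since $\Omega\ge0$, we have $F(y)\ge\max_a y_a$, and hence $T_*Q^*\ge Q^*$.

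Put $\beta_k=W_k-T_kW_k$ and $d_k=\max(Q^*-W_k)$. The identity
$$T_k^jW_k-T_k^{j+1}W_k=(\gamma P_k)^j\beta_k\tag{6}$$
and the assumptions give
$$
\begin{aligned}
W_{k+1}&\ge T_kW_k-\sum_{1\le j<m}(\gamma P_k)^j\beta_k-\eta\\
&\ge T_*W_k-\kappa-(M-1)\max\beta_k-\eta .
\end{aligned}
$$
Since $T_*W_k\ge Q^*-\gamma d_k$, we obtain $d_{k+1}\le\gamma d_k+\kappa+\eta+(M-1)\max\beta_k$. Therefore,
$$\limsup_k d_k\le H\big(\kappa+\eta+(M-1)\beta\big).$$

Let $\widetilde Q_k$ be the fixed point of $T_k$. Summing (6) over $j\ge0$ gives $W_k-\widetilde Q_k\le H\max\beta_k$. The function $\langle\pi_k,\widetilde Q_k\rangle+\Omega(\pi_k)$ is the value of $\pi_k$ including bonuses, so it is at most $V^{\pi_k}+\alpha b_qH$. Thus
$$V^*\le F(W_k)+d_k\le V^{\pi_k}+\alpha b_qH+H\max\beta_k+\kappa+d_k .$$
Taking the upper limit proves the lemma. ∎

### B. Variance Bound for the Tsallis Backup

*Proof of Lemma 2.* Write $\Omega(p)=C+\sum_a\phi(p_a)$, where $\phi(t)=-\alpha t^q/(q(q-1))$ for $q>1$ and $\phi(t)=-\alpha t\ln t$ for $q=1$. Let $\psi(x)=\max_{t\ge0}\{tx+\phi(t)\}$. With $n=1/(q-1)$,
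$$\psi'(x)=\Big(\frac{x}{\alpha n}\Big)_+^n\quad(q>1),\qquad \psi'(x)=e^{x/\alpha-1}\quad(q=1).\tag{7}$$
For every $y'\in\mathbb R^A$ and $\tau'\in\mathbb R$,
$$F(y')\le C+\tau'+\sum_a\psi(y'_a-\tau').$$
Equality holds at $(y,\tau)$ when $\sum_a\psi'(y_a-\tau)=1$, and then $\pi_a=\psi'(y_a-\tau)$.

Put $x_a=y_a-\tau$, $\bar u=\langle\pi,u\rangle$, and $\xi_a=\bar u-u_a$. Taking $y'=y-u$ and $\tau'=\tau-\bar u$ gives
$$F(y-u)-F(y)+\bar u\le\sum_a\big[\psi(x_a+\xi_a)-\psi(x_a)\big].\tag{8}$$
Here $|\xi_a|\le4R\le1/(2\lambda)$.

Let $\mu=1/(AN)$. We claim that $\psi''(x_a+\xi)\le2\lambda(\pi_a+\mu)$ for almost every $\xi$ with $|\xi|\le1/(2\lambda)$. For $q=1$, this follows from $\psi''(x_a+\xi)=\lambda\pi_ae^{\lambda\xi}$. For $q>1$, put $z=\max\{\pi_a,\mu\}^{1/n}$. Then $x_a/(\alpha n)\le z$ and $1/(\alpha\lambda)=\mu^{1/n}\le z$. Hence
$$\psi''(x_a+\xi)\le\frac{z^{n-1}}{\alpha}\Big(1+\frac1{2n}\Big)^{n-1}\le2\lambda z^n,$$
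which proves the claim.

The function $\psi'$ is locally Lipschitz, and $\sum_a\pi_a\xi_a=0$. By Taylor's formula, the right side of (8) is therefore at most
$$\lambda\sum_a(\pi_a+\mu)\xi_a^2\le\lambda\operatorname{Var}_\pi(u)+16\lambda R^2/N .$$
Finally, $R^2/N=N\epsilon^2$. ∎

### C. Upper Bound for Tsallis Regularization

*Proof of Lemma 3.* Fix $k\ge1$ and a state. Let $y,E,W$ be the vectors of $Q_k,E_k,W_k$ at this state, and let $\pi,\nu$ be the distributions of $\pi_k,\pi_{k-1}$ there. Set
$$u=E+4\lambda E^2.$$
Since $\lambda R\le1/8$, we have $\|u\|\le2R$. The map $t\mapsto t+4\lambda t^2$ is $2$-Lipschitz on $[-R,R]$, so $\operatorname{Var}_\pi(u)\le4\operatorname{Var}_\pi(E)$. Lemma 2 gives
$$
\begin{aligned}
\langle\nu,y-u\rangle+\Omega(\nu)&\le F(y-u)\\
&\le\langle\pi,y-u\rangle+\Omega(\pi)+4\lambda\operatorname{Var}_\pi(E)+16\lambda N\epsilon^2 .
\end{aligned}
$$
Substituting $y-u=W-4\lambda E^2$, we obtain
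$$\langle\nu,W\rangle+\Omega(\nu)-\langle\pi,W\rangle-\Omega(\pi)\le4\lambda\big[\langle\nu,E^2\rangle-\langle\pi,E\rangle^2\big]+16\lambda N\epsilon^2 .$$
Define the nonnegative table $\Phi_k=\gamma P\big(\langle\pi_k,E_k\rangle^2\big)$. Applying $\gamma P$ to the last inequality gives
$$T_{k-1}W_k-T_kW_k\le4\lambda\big[\gamma P_{k-1}(E_k^2)-\Phi_k\big]+16\lambda N\epsilon^2.\tag{9}$$

For finite $m$, (3) expresses $E_k$ as a convex combination:
$$E_k=\gamma^m\,P_{k-1}^{m-1}P\langle\pi_{k-1},E_{k-1}\rangle+(1-\gamma^m)\,Ne_k .$$
By Jensen's inequality, $E_k^2\le(\gamma P_{k-1})^{m-1}\Phi_{k-1}+N\epsilon^2$. Therefore,
$$\gamma P_{k-1}(E_k^2)\le(\gamma P_{k-1})^m\Phi_{k-1}+N\epsilon^2.\tag{10}$$
This also holds for $m=\infty$, where $E_k=e_k$.

Put $\beta_k=W_k-T_kW_k$. Since $W_k=T_{k-1}^mW_{k-1}$, identity (6) gives $W_k-T_{k-1}W_k=(\gamma P_{k-1})^m\beta_{k-1}$. Adding this to (9) and using (10), we find
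$$\beta_k+4\lambda\Phi_k\le(\gamma P_{k-1})^m\big(\beta_{k-1}+4\lambda\Phi_{k-1}\big)+20\lambda N\epsilon^2 .$$
Hence $\limsup_k\max(\beta_k+4\lambda\Phi_k)\le20\lambda N^2\epsilon^2$. The lemma follows from $\Phi_k\ge0$. ∎

*Proof of Theorem 1.* We first recover the classical estimate. Since $\pi_{k+1}$ is the regularized maximizer for $Q_{k+1}$,
$$
\begin{aligned}
Q_{k+1}-T_{k+1}Q_{k+1}&\le Q_{k+1}-T_kQ_{k+1}\\
&=(\gamma P_k)^m(Q_k-T_kQ_k)+(I-\gamma P_k)e_{k+1}.
\end{aligned}
$$
Thus Lemma 1 applies to $W_k=Q_k$ with $\eta=\epsilon$, $\kappa=0$, and $\beta=2R$. It gives $\mathcal L_{q,\alpha}\le\alpha b_qH+3\epsilon H^2$, which proves the theorem when $\lambda R>1/8$.

If $\lambda R\le1/8$, we also use the tables in (3). We may take $\eta=0$. Lemma 2 with $u=E_k(s,\cdot)$ allows $\kappa=17\lambda R^2$, and Lemma 3 allows $\beta=20\lambda R^2$. Lemma 1 gives
$$\mathcal L_{q,\alpha}\le\alpha b_qH+H(34+20M)\lambda R^2\le\alpha b_qH+54\,\epsilon H^2\lambda R.\qquad∎$$

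### D. Lower Bounds from Bias and Accumulated Errors

*Proof of Lemma 4.* An absorbing state with reward vector $y$ has the constant error-free run $Q_k=y+\gamma HF(y)\mathbf 1$. Its policy is $G(y)$, and $F(Q_k)=HF(y)$. Therefore,
$$\max_a y_a-\langle G(y),y\rangle\le\mathcal L/H\qquad\text{for all }y.\tag{11}$$

Next, suppose that $w=\omega(y)-\omega(y')>0$. Take two absorbing states with reward vectors
$$y-\big(\langle G(y),y\rangle+w/2\big)\mathbf 1\qquad\text{and}\qquad y'-\langle G(y'),y'\rangle\mathbf 1 .$$
The true values of the policy at these states are $-Hw/2$ and $0$. However, $F(Q_k)$ is larger at the first state by $Hw/2$.

Add a root with zero rewards, from which action 1 leads to the second state and all other actions lead to the first. The constant run extends to the root. If action 1 has probability $p$ there, (11) gives $p\gamma Hw/2\le\mathcal L/H$. The loss at the root gives $(1-p)\gamma Hw/2\le\mathcal L$. Since $\gamma\ge1/2$ and $H\ge2$, adding these inequalities yields $w\le6\mathcal L/H$. Together with (11) and $\omega(0)=0$, this proves $B\le6\mathcal L/H$.

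For the second inequality, choose an action with probability at most $1/2$ under $G(0)$. Let $v=-1$ at this action and $v=1$ at all others. Suppose that $m$ is finite, fix an integer $p\ge1$, and put $\theta_i=\epsilon\sum_{0\le l<i}\gamma^{ml}$.

The state records the last $pm$ actions $(a_{-1},\dots,a_{-pm})$. Taking action $a_0$ earns $-\theta_pv(a_0)$ and shifts $a_0$ into the record. We claim that there is a run with $Q_0=0$ and
$$Q_k=-\theta_pv(a_0)+\theta_i\,v(a_{-(p-i)m})+c_k,\tag{12}$$
where $i\in\{1,\dots,p\}$ is congruent to $k$ modulo $p$, and $c_k$ is a constant.

Under (12), the vectors $Q_k(s,\cdot)$ differ only by constants, so $\pi_k$ and $\omega_k$ do not depend on the state. Up to an additive constant, $T_k^m$ keeps the first term. It changes the second term to $\gamma^m\theta_iv(a_{-(p-i-1)m})$ if $i<p$, and to a constant if $i=p$. Since $\theta_{i+1}=\gamma^m\theta_i+\epsilon$ and $\theta_1=\epsilon$, an error of norm $\epsilon$ gives (12) for $k+1$.

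Whenever $p$ divides $k$, the table is constant and $\pi_k=G(0)$. This policy loses at least $H\theta_p$. Letting $p\to\infty$ gives $\mathcal L\ge HR$. For $m=\infty$, use one state with rewards $-\epsilon v$ and errors $\epsilon v$. ∎

### E. From Sensitivity to Persistent Loss

*Proof of Lemma 5.* Fix an MDP $X$ with discount $\Gamma$, two $\epsilon$-fixed points $Q^0,Q^1$, and a state $x$ with $g=J^0(x)-J^1(x)>0$. Superscripts of $Q$ and $J$ are read modulo two. Put
$$\Delta=\gamma Mg\ge Mg/2 .$$
It suffices to prove $\mathcal L\ge H\Delta/7000$. Lemma 4 gives $\mathcal L\ge H(B+R)/7$, so we may assume
$$B+R\le\Delta/1000.\tag{13}$$
Since $M\ge1000$, we also have $g\le\Delta/500$.

We need two estimates in $X$. Subtracting (5) from $F(Q^i)=\langle G(Q^i),Q^i\rangle+\omega(Q^i)$ gives $\|F(Q^i)-J^i\|\le\epsilon+\Gamma\|F(Q^i)-J^i\|$. By (4), we also have $F(Q^i)\ge\max_a(r+\Gamma PF(Q^i))-\epsilon-2B$. Therefore, with $V_X^*$ the optimal value of $X$,
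$$\|F(Q^i)-J^i\|\le R,\qquad V_X^*\le J^i+2N(\epsilon+B).\tag{14}$$
Steps 1–4 treat finite $m$.

*Step 1: An oscillating system.* A state is a queue of $m$ entries $(x_l,\sigma_l)$, $0\le l<m$, where $x_l$ is a state of $X$ and $\sigma_l$ is a bit. Action $a$ earns $r(x_0,a)$. It removes the first entry and appends $(x_0',\sigma_0+1)$, where $x_0'$ is drawn from the transition of $X$ at $(x_0,a)$. The discount factor is $\gamma$. We claim that
$$Q_k=Q^{\sigma_0+k}(x_0,a)+\sum_{l=1}^{m-1}\gamma^lJ^{\sigma_l+k-1}(x_l)\tag{15}$$
is a run.

The sum in (15) does not depend on $a$. Hence the policy and bonus at iteration $k$ are those of $Q^{\sigma_0+k}(x_0,\cdot)$. An entry of $T_k^mQ_k$ is the expected sum of three parts: the first reward, the discounted rewards and bonuses of the next $m-1$ steps, and $\Gamma F(Q_k)$ at the state reached after $m$ steps.

During these steps, each entry is played once and becomes $(x_l',\sigma_l+1)$. Entry $l\ge1$ contributes $\gamma^l$ times the expected sum of its reward, its bonus, and $\Gamma J^{\sigma_l+k}(x_l')$. By (5), this contribution is $\gamma^lJ^{\sigma_l+k}(x_l)$. The first entry contributes
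$$r(x_0,a)+\Gamma\big(PF(Q^{\sigma_0+k+1})\big)(x_0,a),$$
which is within $\epsilon$ of $Q^{\sigma_0+k+1}(x_0,a)$. This proves the claim.

Let $\mathbf x_i$ be the queue whose entries all equal $(x,i)$. For $0\le j<m$, the first $j$ steps from $\mathbf x_i$ play the first $j$ entries and bring entry $j$ to the front. The same calculation gives
$$
\begin{aligned}
\big(\langle\pi_k,T_k^jQ_k\rangle+\omega_k\big)(\mathbf x_i)
={}&\sum_{0\le l<j}\gamma^lJ^{i+k}(x)+\gamma^jF\big(Q^{i+k}(x,\cdot)\big)\\
&+\sum_{j<l<m}\gamma^lJ^{i+k-1}(x).
\end{aligned}\tag{16}
$$

*Step 2: Two decision states.* Add states $s_0,s_1$, and put $L=H\Delta/4$. At either state, action 1 *waits*: it earns zero and moves uniformly to $\{s_0,s_1\}$. Every other action at $s_i$ *leaves*: it earns $-L-\gamma MJ^1(x)$ and moves to $\mathbf x_i$. No errors are added at these states. Since they cannot be reached from the queue, (15) remains valid.

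In the table $T_k^jQ_k$, $0\le j\le m$, write the common value of waiting as $c_k^j-L$ and the value of leaving from $s_i$ as $z_{k,i}^j-L$. Initialize $c_0^0=\Delta/2$, $z_{0,0}^0=0$, and $z_{0,1}^0=\Delta$. By (14), (16), and $z_{k+1,i}^0=z_{k,i}^m$,
$$
\begin{aligned}
\Big|z_{k,i}^j-\gamma g\sum_{j\le l<m}\gamma^l\Big|&\le R&&\text{if $i+k$ is odd},\\
\Big|z_{k,i}^j-\gamma g\sum_{0\le l<j}\gamma^l\Big|&\le R&&\text{if $i+k$ is even}.
\end{aligned}\tag{17}
$$
Call $s_i$ *falling* at iteration $k$ in the first case and *rising* in the second. At the start of the iteration, $z$ is within $R$ of $\Delta$ at the falling state and within $R$ of zero at the rising state.

*Step 3: An invariant interval.* We show by induction that
$$\Delta/8\le c_k^0\le7\Delta/8.\tag{18}$$
Suppose that (18) holds at iteration $k$. Leaving then appears better than waiting by at least $\Delta/10$ at the falling state, and worse by at least $\Delta/10$ at the rising state. Let $\ell_i$ be the probability of leaving from $s_i$. The definition of $B$ and (13) give $\ell_i\ge0.99$ at the falling state and $\ell_i\le0.01$ at the rising state.

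Since $(1-\gamma)L=\Delta/4$, one backup gives
$$c_k^{j+1}=\frac\Delta4+\rho\,c_k^j+\xi_j,\tag{19}$$
where
$$\rho=\frac\gamma2\sum_i(1-\ell_i)\in[0,\,0.505],\qquad \xi_j=\frac\gamma2\sum_i\big(\ell_iz_{k,i}^j+\omega_k(s_i)\big).$$
For $j<m$, (13) and (17) imply
$$|\xi_j|\le\tfrac12\big[(m-j)g+R+0.01(\Delta+R)\big]+B\le(m-j)\Delta/100 .$$
Solving (19) gives
$$c_{k+1}^0=\frac\Delta4\sum_{0\le l<m}\rho^l+\rho^mc_k^0+\sum_{0\le j<m}\rho^{m-1-j}\xi_j .$$
The first term lies in $[0.25\Delta,\,0.51\Delta]$. The second lies in $[0,\,0.01\Delta]$, since $m\ge M\ge1000$. The third has absolute value at most $\Delta/(100(1-\rho)^2)\le0.05\Delta$. This proves (18) for $k+1$.

*Step 4: The true loss.* The function $\sum_l\gamma^lV_X^*(x_l)$ solves the optimality equation of the queue, so $V^*(\mathbf x_i)=MV_X^*(x)$. By (14), (13), and $\epsilon\le R$, the optimal value of a leaving action is at most
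$$-L+2H(\epsilon+B)\le-L/2 .$$
Waiting forever earns zero, so $V^*(s_i)=0$. At the falling state, $\pi_k$ leaves with probability at least $0.99$. At every iteration, its loss is therefore at least $0.99L/2\ge H\Delta/9$.

*Step 5: Policy iteration.* If $m=\infty$, then $\Gamma=0$ and $M=H$. Replace the queue by two absorbing states $\mathbf x_0,\mathbf x_1$, each with reward vector $r(x,\cdot)$, and put
$$Q_k(\mathbf x_i,a)=Q^{i+k}(x,a)+\gamma HJ^{i+k-1}(x).$$
At $\mathbf x_i$, the fixed point of $T_k$ is $r(x,a)+\gamma HJ^{i+k}(x)$. Since $\|Q^{i+k+1}-r\|\le\epsilon$, these tables form a run.

Attach the same decision states. During an iteration, $z$ changes from $\Delta$ to zero at the falling state and from zero to $\Delta$ at the rising state. Under (18), the bounds on $\ell_i$ and $\rho$ are unchanged. The next value $c_{k+1}^0$ solves $c=\Delta/4+\rho c+\xi$ with $|\xi|\le\Delta/100$, so (18) is preserved. Again $V^*(\mathbf x_i)=MV_X^*(x)$, and Step 4 applies. ∎

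### F. Lower Bound for Every Policy Rule

*Proof of Lemma 6.* Take a state $x$ with reward vector $y+u$. Action $a$ leads to an absorbing state $z_a$ with zero rewards. The table with $Q^0(x,\cdot)=y+u$ and $Q^0(z_a,\cdot)=0$ is an exact fixed point, and $J^0(x)=F(y+u)$.

Let $Q^1(x,\cdot)=y$ and $Q^1(z_a,\cdot)=-u_a\mathbf 1$. By (4), its residual at $(x,a)$ and at $z_a$ is $-(1-\Gamma)u_a$. Thus $Q^1$ is an $\epsilon$-fixed point. Since $\omega(0)=0$, we have $J^1(z_a)=0$ and $J^1(x)=F(y)+\langle G(y),u\rangle$. The definition of $\delta$ applies to this pair in either order. ∎

*Proof of Theorem 2.* If $M<1000$, Lemma 4 suffices. Otherwise, put
$$d=\lfloor\min\{\log_2A,\,M\}\rfloor\ge1,\qquad t=\lceil M/d\rceil,$$
so that $M\le dt\le2M$. Since $2^d\le A$, there are vectors $\chi_1,\dots,\chi_d\in\{-1,1\}^A$ such that every sign pattern occurs as $(\chi_1(a),\dots,\chi_d(a))$ for some action $a$.

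Let $S_1,\dots,S_d$ be independent sums of $t$ independent uniform signs, and let $Y=R\sum_iS_i\chi_i$. This vector is a sum of $dt$ independent centered steps of norm $R$. Applying Lemma 6 at each step, starting from $F(0)=0$, gives $\mathbb EF(Y)\le dt\,\delta$.

By Hölder's inequality,
$$\mathbb E|S_i|\ge\frac{(\mathbb ES_i^2)^{3/2}}{(\mathbb ES_i^4)^{1/2}}\ge\sqrt{t/3}.$$
Since $\max_aY_a=R\sum_i|S_i|$, (4) yields
$$R\sqrt{dM/3}\le\mathbb E\max_aY_a\le2B+2M\delta .$$
By Lemmas 4 and 5, the right side is at most $28012\,\mathcal L/H$. Finally, $HR\sqrt{dM}=\epsilon H^2\sqrt{d/M}$ and $d\ge\frac12\min\{\ln A,M\}$. ∎

### G. Comparison of Regularizers and Update Rules

*Proof of Lemma 7.* We use the normalized bonus $\omega(y)=\Omega(G(y))-\alpha b_q$. Put
$$h=\lfloor(A-1)/2\rfloor\ge A/4,\qquad p_+=\frac1{2AN}.$$
Choose $x_+$ with $\psi'(x_+)=p_+$, and let $p_-=\psi'(x_+-R)$. By (7) and the inequality $(1-t)_+^n\le e^{-nt}$,
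$$p_-\le p_+\exp\Big(-\frac{R}{\alpha p_+^{\,q-1}}\Big)\le p_+e^{-\lambda R}.$$
Hence $p_+-p_-\ge\frac12p_+\min\{1,\lambda R\}$.

Define $y$ as follows. Among the actions other than action 1, give $h$ actions the value $x_+$ and all the rest the value $x_+-R$. Choose $y_1$ so that $\sum_a\psi'(y_a)=1$. Then $G(y)_a=\psi'(y_a)$, and action 1 has probability $p_1\ge1-1/(2N)$. Shift $y$ by a constant so that $F(y)=0$.

Obtain $y'$ by exchanging the $h$ higher coordinates with $h$ of the lower ones, leaving action 1 fixed. Put $u=y'-y$. By symmetry, $F(y')=0$ and $G(y')_1=p_1$. Moreover,
$$u_1=0,\qquad \|u\|=R,\qquad \langle G(y'),u\rangle=hR(p_+-p_-).$$

Take a state $x$ with reward vector $y$. Action 1 returns to $x$, and each other action $a$ leads to an absorbing state $z_a$ with zero rewards. The table with $Q^0(x,\cdot)=y$ and $Q^0(z_a,\cdot)=0$ is an exact fixed point, and $J^0(x)=0$.

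The table with $Q^1(x,\cdot)=y'$ and $Q^1(z_a,\cdot)=u_a\mathbf 1$ has residual $(1-\Gamma)u_a$ at $(x,a)$ and at $z_a$. It is therefore an $\epsilon$-fixed point. Equation (5) reads
$$J^1(x)=-hR(p_+-p_-)+\Gamma p_1J^1(x).$$
Since $1-\Gamma p_1\le3/(2N)$,
$$\delta\ge\frac{2N}{3}\,hR\,(p_+-p_-)\ge\frac R{24}\min\{1,\lambda R\}.\qquad∎$$

*Proof of Theorem 3.* The upper bound is Theorem 1. As one coordinate of $y$ tends to infinity, the normalized bonus tends to $-\alpha b_q$. Thus $B\ge\alpha b_q$, and Lemma 4 gives $\mathcal L_{q,\alpha}\ge\alpha b_qH/6$.

If $M\ge1000$, Lemmas 5 and 7 bound $\mathcal L_{q,\alpha}$ from below by an absolute constant times $\epsilon H^2\min\{1,\lambda R\}$. If $M<1000$, the same conclusion follows from Lemma 4. Averaging the two lower bounds proves the first assertion.

For the second assertion, put $K=(AN)^{q-1}$. Since $R=\epsilon H/M$,
$$\inf_{\alpha>0}\Big[\alpha b_qH+\epsilon H^2\min\Big\{1,\frac{RK}{\alpha}\Big\}\Big]=\epsilon H^2\min\Big\{1,\ 2\sqrt{\frac{b_qK}{M}}\Big\}.\qquad∎$$

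*Proof of Theorem 4.* The lower bound is Theorem 2. For the stated indices, we have $q\le2$, $(AN)^{q-1}\le2$, and $b_q\le\ln A$.

If $M\ge\ln A$, the stated coefficient gives
$$\alpha b_qH\le\epsilon H^2\sqrt{\ln A/M},\qquad \lambda R\le2\sqrt{\ln A/M}.$$
Theorem 1 then gives $\mathcal L_{q,\alpha}\le109\,\epsilon H^2\sqrt{\ln A/M}$. If $M<\ln A$, then $\alpha b_qH\le\epsilon H^2$, and Theorem 1 gives $\mathcal L_{q,\alpha}\le4\epsilon H^2$. The assertion about zero probabilities follows from (1). ∎

*Proof of Theorem 5.* Normalize $\omega(0)=0$. The scaled rule has bias $\alpha B$, so by Lemma 4 we may assume $B<\infty$. Define the nondecreasing function
$$D(t)=\sup_{y,\ \|u\|\le t}|F(y+u)-F(y)-\langle G(y),u\rangle|.$$
The assumption on the gradient gives $D(t)\ge c_1t$ for some $c_1>0$ and all sufficiently small $t$. Taking $y=0$ and averaging over $u=\pm(t,-t,0,\dots,0)$, we obtain $D(t)\ge t-2B$ from (4). These two bounds and monotonicity give $D(t)\ge c_2t$ for some $c_2>0$ and all $t>0$.

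By Lemma 6, the scaled rule has sensitivity at least $\alpha D(R/\alpha)\ge c_2R$. The theorem follows from Lemma 5 if $M\ge1000$, and from Lemma 4 otherwise. ∎
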